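\documentclass{elsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lm}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Infinity norm bounds for the exponential of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a strictly diagonally dominant matrix $A$ with positive diagonal, Varah's bound on $\|A^{-1}\|_\infty$ is the integral of a bound on $\|\exp(-tA)\|_\infty$. We ask what corresponds to this for the bound $\|A^{-1}\|_\infty\le\zeta/\delta$ for Nekrasov matrices, where $\zeta=\max_i z_i(A)$ and $\delta$ is the Nekrasov margin. For a Nekrasov matrix of order $n$ with positive diagonal we prove that
$$\|\exp(-tA)\|_\infty\le 3\zeta-2+(\zeta-1)\sqrt{\zeta/(2\pi)}\,\ln(n+1),\qquad t\ge0,$$
whereas the Kreiss matrix theorem gives a bound linear in $n$. A second bound involves the ratio of the extreme diagonal entries instead of $n$. For $n\ge\zeta^2$ the smaller of the two bounds is optimal up to an absolute constant, so both the exponent $3/2$ and the logarithm are necessary. For unit diagonal and unrestricted order we find the worst case exactly.
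\end{abstract}

\end{frontmatter}

\section{Introduction}

The following notation is used in the whole paper:\\
$E$ is the identity matrix and $e$ is the vector of ones,\\
$|A|$ is the matrix of moduli, and inequalities between matrices are entrywise,\\
$A=D-L-U$ is the splitting of $A=[a_{ij}]\in\mathbb C^{n,n}$, $n\ge2$, into diagonal, strictly lower and strictly upper triangular parts,\\
$\langle A\rangle=|D|-|L|-|U|$ is the comparison matrix, and $r_i(A)=\sum_{j\ne i}|a_{ij}|$.\\
If no diagonal entry vanishes, we put
$$h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
z_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1 .$$
With $K=|L||D|^{-1}$, the vectors $h$ and $z$ of these numbers satisfy
\begin{equation}\label{hz}
h=Kh+|U|e,\qquad z=Kz+e .
\end{equation}

\begin{definition}
A matrix $A$ is strictly diagonally dominant (SDD) if $|a_{ii}|>r_i(A)$ for all $i$. It is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i$. For a Nekrasov matrix we write
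$$\delta(A)=\min_i\,(|a_{ii}|-h_i(A)),\qquad \zeta(A)=\max_i z_i(A),\qquad \mu(A)=\frac{\max_i|a_{ii}|}{\min_i|a_{ii}|}.$$
\end{definition}

These three numbers can be computed in $O(n^2)$ operations. Every SDD matrix is a Nekrasov matrix, and the comparison matrix of a Nekrasov matrix is a nonsingular $M$-matrix (see \cite{CDDL} and its references).

For an SDD matrix, Varah \cite{Varah} proved that $\|A^{-1}\|_\infty\le1/\alpha$, where $\alpha=\min_i(|a_{ii}|-r_i(A))$. Cvetkovi\'c, Dai, Doroslova\v cki and Li obtained the following counterpart.

\begin{theorem}[\cite{CDDL}]\label{source}
Every Nekrasov matrix satisfies $\|A^{-1}\|_\infty\le\zeta(A)/\delta(A)$.
\end{theorem}

Kolotilina \cite{Kol} improved this to $\max_i z_i(A)/(|a_{ii}|-h_i(A))$. Further bounds for the inverse are given in \cite{LPGL,OP}.

When the diagonal is positive, Varah's bound comes from a stronger fact. The logarithmic norm inequality of Dahlquist and Lozinskii (see \cite{Sod}) gives $\|\exp(-tA)\|_\infty\le\exp(-\alpha t)$, and integration over $t\ge0$ gives $1/\alpha$. Theorem \ref{source} looks like the integral of $\zeta(A)\exp(-\delta(A)t)$. This suggests that $\zeta(A)$ is an amplification factor for the system $x'=-Ax$, and leads to the question of this paper: {\em how large can $\|\exp(-tA)\|_\infty$ be for a Nekrasov matrix with positive diagonal and given $\zeta(A)$?}

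We have not found this question in the literature, but two general tools apply to it. The first is the resolvent. Bounds for inverses of shifted matrices are used in \cite{KCC} to localize pseudospectra. In our case, adding $\lambda E$ with $\operatorname{Re}\lambda\ge0$ to $A$ increases neither $h$ nor $z$, so Theorem \ref{source} gives
\begin{equation}\label{res}
\|(\lambda E+A)^{-1}\|_\infty\le\frac{\zeta(A)}{\operatorname{Re}\lambda+\delta(A)} .
\end{equation}
The Kreiss matrix theorem, in the sharp form due to LeVeque, Trefethen and Spijker \cite{LT,Spijker} (see \cite{DKS} for general norms), then yields
\begin{equation}\label{kreiss}
\|\exp(-tA)\|_\infty\le\exp(1)\,n\,\zeta(A).
\end{equation}
For positive semigroups, a resolvent condition of this kind also gives growth $O(t^{1-\varepsilon})$ in the maximum norm \cite{AC}, which is not a uniform bound.

The second tool is diagonal scaling. If $x>0$ and $\langle A\rangle x\ge0$, then $\|\exp(-tA)\|_\infty\le\max_ix_i/\min_ix_i$. This can be exponentially large in $n$. The lower bidiagonal Nekrasov matrix with
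\begin{equation}\label{bidiag}
a_{ii}=4^{-i},\qquad a_{i,i-1}=-2\cdot4^{-i}
\end{equation}
has $\zeta(A)<2$, while every admissible $x$ has $x_n/x_1\ge2^{n-1}$.

We show that, for $\zeta(A)\le\zeta$, $\mu(A)\le\mu$, $\zeta\ge2$ and $n\ge\zeta^2$, the worst case is of order
$$\zeta^{3/2}\ln(2\min\{n,\mu\}).$$
Thus the guess above is false, but the factor $n$ in (\ref{kreiss}) can be reduced to $\sqrt\zeta\ln n$. Section 2 proves the upper bounds, which hold for all $n$ and $\zeta$. Section 3 proves the lower bound. Section 4 gives exact results for unit diagonal, and Section 5 contains examples.

\section{Estimates for the exponential}

We give two estimates. The first does not depend on the spread of the diagonal, and the second can be made independent of $n$. Neither involves $\delta(A)$.

\begin{theorem}\label{main}
Let $A\in\mathbb C^{n,n}$ be a Nekrasov matrix with positive diagonal entries. Let $\zeta\ge\zeta(A)$, $\mu\ge\mu(A)$, and
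$$\kappa=(\zeta-1)\sqrt{\frac{\min\{\zeta,n\}}{2\pi}} .$$
Then, for all $t\ge0$,
\begin{equation}\label{first}
\|\exp(-tA)\|_\infty\le3\zeta-2+\kappa\ln(n+1)
\end{equation}
and
\begin{equation}\label{second}
\|\exp(-tA)\|_\infty\le\zeta+\kappa\,(2+\ln\mu).
\end{equation}
\end{theorem}

The proof of (\ref{first}) uses the steepest increase property of phase-type densities. It was conjectured by O'Cinneide \cite{OC}, and its proof was completed by Yao \cite{Yao}; see also \cite{HHHT}.

\begin{theorem}[\cite{OC,Yao}]\label{yao}
Let $S\in\mathbb R^{n,n}$ be nonsingular, with nonnegative off-diagonal entries and $Se\le0$. Let $\beta\ge0$ be a row vector with $\beta e=1$, and let $f(t)=-\beta\exp(tS)Se$. Then $f(t)/t^{n-1}$ is nonincreasing for $t>0$.
\end{theorem}

Let $A$ be a nonsingular $M$-matrix and let $b>0$ be a vector. Put $X=\operatorname{diag}(A^{-1}b)$ and $S=-X^{-1}AX$. Then $Se=-X^{-1}b<0$ and $-\exp(tS)Se=X^{-1}\exp(-tA)b$. Applying Theorem \ref{yao} to each component, and letting $b$ tend to a unit vector, we see that
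\begin{equation}\label{steep}
t^{1-n}\exp(-tA)\ \mbox{ is entrywise nonincreasing for } t>0 .
\end{equation}

We need three lemmas. For $\zeta\ge1$ put
$$\theta=1-1/\zeta,\qquad q_m=(1-\theta)\theta^{m-1}\quad(m\ge1),$$
with the convention $0^0=1$. Then $\sum_mq_m=1$ and $\sum_mmq_m=\zeta$. The first lemma compares the vectors $K^me$ with this geometric distribution.

\begin{lm}\label{tail}
If $\zeta\ge\zeta(A)$, then every bounded sequence $c_1,c_2,\ldots\ge0$ satisfies
$$\sum_{m\ge1}c_mK^me\le(\zeta-1)\Big(\sum_{m\ge1}q_m\max_{1\le l\le m}c_l\Big)e .$$
\end{lm}

{\em Proof.} By (\ref{hz}), $z=\sum_{l\ge0}K^le$. Since $z\le\zeta e$, we also have $Kz=z-e\le\theta z$. Hence, for $m\ge1$,
$$\sum_{l\ge m}K^le=K^mz\le\zeta\theta^me=(\zeta-1)\Big(\sum_{l\ge m}q_l\Big)e .$$
Put $\bar c_0=0$ and $\bar c_m=\max_{1\le l\le m}c_l$. Multiply the last inequality by $\bar c_m-\bar c_{m-1}\ge0$ and sum over $m$. This gives $\sum_l\bar c_lK^le\le(\zeta-1)(\sum_lq_l\bar c_l)e$, and $c_l\le\bar c_l$. $\Box$

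In the next two lemmas, $A$ is as in Theorem \ref{main} and, in addition, $L\ge0$ and $U\ge0$. We put
$$M=D-L,\qquad g(u)=L\exp(-uM)e\ge0\qquad(u\ge0).$$
We will use repeatedly that $\exp(tQ)\ge0$ for $t\ge0$ whenever $Q$ is real with nonnegative off-diagonal entries.

The second lemma is a time-dependent version of the factorization $\langle A\rangle=(E-K)B$, with $B$ an SDD matrix, by which Theorem \ref{source} is proved in \cite{CDDL}.

\begin{lm}\label{decomp}
There is a continuous matrix function $P(t)\ge0$, $t\ge0$, such that\\
(i) $P(t)e\le e$,\\
(ii) $\exp(-tA)e=P(t)e+\int_0^tP(t-u)g(u)\,du$,\\
(iii) $t^{-n}P(t)$ is entrywise nonincreasing for $t>0$.
\end{lm}

{\em Proof.} Let
$$Q=\left[\begin{array}{cc}U-D&L\\U&L-D\end{array}\right],$$
and let $[\,P(t)\ \ R(t)\,]\ge0$ be the first block row of $\exp(tQ)$. Put $v=D^{-1}h$. By (\ref{hz}) and the Nekrasov condition,
\begin{equation}\label{v}
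Lv+Ue=h=Dv,\qquad 0\le v<e .
\end{equation}
Therefore
$$Q\left[\begin{array}{c}e\\v\end{array}\right]=\left[\begin{array}{c}h-De\\0\end{array}\right]\le0 .$$
It follows that $P(t)e+R(t)v$ is nonincreasing. It equals $e$ at $t=0$, and this proves (i).

The two blocks satisfy $P(0)=E$, $R(0)=0$ and
$$P'=-PD+(P+R)U,\qquad R'=-RM+PL .$$
Adding these equations gives $(P+R)'=-(P+R)A$, so $P+R=\exp(-tA)$. The second equation gives $R(t)=\int_0^tP(t-u)L\exp(-uM)\,du$, which proves (ii).

The first equation gives
$$P(t)=\exp(-tD)+\int_0^t\exp(-sA)\,U\exp(-(t-s)D)\,ds .$$
After the substitution $s\mapsto st$, we obtain
$$\frac{P(t)}{t^n}=\frac{\exp(-tD)}{t^n}+\int_0^1s^{n-1}\,\frac{\exp(-stA)}{(st)^{n-1}}\,U\exp(-(1-s)tD)\,ds .$$
By (\ref{steep}), every factor is nonnegative and nonincreasing in $t$. This proves (iii). $\Box$

The third lemma limits how sharply $g$ can be concentrated. We use the gamma densities
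$$f_m(x)=\frac{x^{m-1}\exp(-x)}{(m-1)!},\qquad x\ge0,\ m\ge1 .$$
By Stirling's inequalities,
\begin{equation}\label{stirling}
\frac{\exp(-1)}{\sqrt m}\le f_m(m)=f_{m+1}(m)=\frac{m^m\exp(-m)}{m!}\le\frac1{\sqrt{2\pi m}} .
\end{equation}

\begin{lm}\label{delay}
The function $g$ satisfies\\
(i) $\int_0^\infty g(u)\,du=z-e$,\\
(ii) $\|g(u)\|_\infty\le\kappa/u$ for $u>0$,\\
(iii) $\int_0^\infty\|g(u)\|_\infty\,du\le\zeta-1+\kappa\,(2+\ln\mu)$.
\end{lm}

{\em Proof.} Since $M=(E-K)D$, the integral in (i) is $LM^{-1}e=K(E-K)^{-1}e=z-e$.

The Laplace transform of $g$ is $\sum_{m=1}^{n-1}\big(L(\lambda E+D)^{-1}\big)^me$. Inverting it term by term, we get
$$g_i(u)=\sum_{m=1}^{n-1}\ \sum_{i>j_1>\cdots>j_m}K_{ij_1}K_{j_1j_2}\cdots K_{j_{m-1}j_m}\,\varphi_{j_1,\ldots,j_m}(u).$$
Here $\varphi_{j_1,\ldots,j_m}$ is the density of $\sum_{r=1}^m\xi_r/a_{j_rj_r}$, where $\xi_1,\ldots,\xi_m$ are independent exponential random variables with mean $1$.

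Let $I=[a_-,a_+]$, where $a_-$ and $a_+$ are the smallest and the largest diagonal entry of $A$. The variable $\Gamma=\xi_1+\cdots+\xi_m$ has density $f_m$ and is independent of the vector $(\xi_r/\Gamma)_r$. Hence $\sum_r\xi_r/a_{j_rj_r}=\Gamma/Y$, where $Y$ takes values in $I$ and is independent of $\Gamma$. With $\psi_m(x)=xf_m(x)$, it follows that
$$u\,\varphi_{j_1,\ldots,j_m}(u)=\mathbb E\,\psi_m(Yu)\le\max_{a\in I}\psi_m(au).$$
Put $\chi_m=\max_{1\le l\le m}\psi_l$. Apply Lemma \ref{tail} with $c_m=\max_{a\in I}\psi_m(au)$ for $m\le n$, and $c_m=0$ for $m>n$. We obtain
\begin{equation}\label{gbound}
u\,\|g(u)\|_\infty\le(\zeta-1)\sum_{m\ge1}q_m\max_{a\in I}\chi_{\min\{m,n\}}(au).
\end{equation}

We now examine $\chi_m$. Since $f_{l+1}(x)/f_l(x)=x/l$, we have $\chi_m=\psi_l$ on $[l-1,l]$ for $l\le m$, and $\chi_m=\psi_m$ on $[m,\infty)$. Each $\psi_l$ increases on $[0,l]$ and decreases afterwards. So $\chi_m$ increases on $[0,m]$ and decreases afterwards, and by (\ref{stirling})
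\begin{equation}\label{chimax}
\chi_m(x)\le\chi_m(m)\le\sqrt{m/(2\pi)} .
\end{equation}
For fixed $x$ the sequence $f_l(x)$ is unimodal in $l$, so
$$\frac{\chi_m(x)}x=f_1(x)+\sum_{l=1}^{m-1}\max\{f_{l+1}(x)-f_l(x),0\}.$$
The difference $f_{l+1}-f_l=-f_{l+1}'$ is positive exactly for $x>l$. Hence
$$\int_0^\infty\frac{\chi_m(x)}x\,dx=1+\sum_{l=1}^{m-1}f_{l+1}(l)\le1+2\sqrt{m/(2\pi)} .$$
The maximum of $\chi_m(au)$ over $a\in I$ equals $\chi_m(a_+u)$ for $u\le m/a_+$, equals $\chi_m(a_-u)$ for $u\ge m/a_-$, and equals $\chi_m(m)$ in between. Therefore
\begin{eqnarray}
\int_0^\infty\max_{a\in I}\chi_m(au)\,\frac{du}u&=&\int_0^\infty\frac{\chi_m(x)}x\,dx+\chi_m(m)\ln\frac{a_+}{a_-}\nonumber\\
&\le&1+\sqrt{m/(2\pi)}\,(2+\ln\mu).\label{chiint}
\end{eqnarray}
By concavity, $\sum_mq_m\sqrt{\min\{m,n\}}\le\sqrt{\min\{\zeta,n\}}$. Now (ii) follows from (\ref{gbound}) and (\ref{chimax}), and (iii) follows from (\ref{gbound}) and (\ref{chiint}). $\Box$

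{\em Proof of Theorem \ref{main}.} For $c\ge\max_ia_{ii}$ we have $|cE-A|=cE-\langle A\rangle$. The exponential series then gives $|\exp(-tA)|\le\exp(-t\langle A\rangle)$. So we may assume that $A=\langle A\rangle$, and then $\|\exp(-tA)\|_\infty=\|\exp(-tA)e\|_\infty$.

By Lemma \ref{decomp} (i) and (ii),
$$\|\exp(-tA)\|_\infty\le1+\int_0^t\|g(u)\|_\infty\,du ,$$
and Lemma \ref{delay} (iii) gives (\ref{second}).

To prove (\ref{first}), let $t>0$ and split the integral in Lemma \ref{decomp} (ii) at $\eta=t/(n+1)$. By Lemma \ref{delay} (ii),
$$\int_\eta^tP(t-u)g(u)\,du\le\Big(\int_\eta^t\frac\kappa u\,du\Big)e=\kappa\ln(n+1)\,e .$$
For $0\le u\le\eta$, Lemma \ref{decomp} (iii) gives
$$P(t-u)\le\Big(\frac t{t-\eta}\Big)^nP(t-\eta)=\Big(1+\frac1n\Big)^nP(t-\eta)\le3P(t-\eta).$$
Hence, by Lemma \ref{delay} (i),
$$\int_0^\eta P(t-u)g(u)\,du\le3P(t-\eta)(z-e)\le3(\zeta-1)e .$$
Adding $P(t)e\le e$ to these two estimates proves (\ref{first}). $\Box$

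The bounds carry over to products of inverses, that is, to the implicit Euler method with arbitrary steps. They can also be combined with exponential decay. Let $C(n,\zeta,\mu)$ be the smaller of the right-hand sides of (\ref{first}) and (\ref{second}).

\begin{corollary}\label{decay}
Under the assumptions of Theorem \ref{main}, for all $\tau_1,\ldots,\tau_k>0$ and $t\ge0$,
$$\|(E+\tau_1A)^{-1}\cdots(E+\tau_kA)^{-1}\|_\infty\le C(n,\zeta,\mu),$$
$$\|\exp(-tA)\|_\infty\le C(n,2\zeta,2\mu)\exp\Big(-\frac{\delta(A)\,t}{2\zeta}\Big).$$
\end{corollary}

{\em Proof.} Since $(E+\tau A)^{-1}=\int_0^\infty\exp(-s)\exp(-s\tau A)\,ds$, the product is an average of the matrices $\exp(-tA)$, $t\ge0$. This proves the first bound.

Put $\sigma=\delta(A)/(2\zeta)$ and $\tilde A=A-\sigma E$, and let $\tilde K,\tilde h,\tilde z$ correspond to $\tilde A$. Since $\sigma\le a_{ii}/(2\zeta)$ for all $i$, we have $\mu(\tilde A)\le2\mu$ and $(2-1/\zeta)\tilde K\le2K$. The vector $y=(2-1/\zeta)z$ thus satisfies
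$$e+\tilde Ky\le e+2Kz=2z-e\le y .$$
As $(E-\tilde K)^{-1}\ge0$, this gives $\tilde z\le y\le(2\zeta-1)e$. Next,
$$(E-\tilde K)(\tilde h-h)=(\tilde K-K)h=\sigma\tilde KD^{-1}h\le\sigma\tilde Ke ,$$
so $\tilde h-h\le\sigma(\tilde z-e)$. Consequently $a_{ii}-\sigma-\tilde h_i\ge\delta(A)-\sigma\tilde z_i>0$, and $\tilde A$ is a Nekrasov matrix. Apply Theorem \ref{main} to $\tilde A$. $\Box$

The rate $\delta(A)/(2\zeta)$ cannot be improved by more than a factor $4$. For $\zeta\ge1$, the matrix
$$\left[\begin{array}{cc}2&-1\\2-2\zeta&\zeta\end{array}\right]$$
has $\delta(A)=1$ and $\zeta(A)=\zeta$. Its determinant is $2$ and its larger eigenvalue is at least $\zeta$, so it has an eigenvalue in $(0,2/\zeta]$.

\section{Sharpness of the estimates}

Let $G(n,\zeta,\mu)$ be the supremum of $\|\exp(-tA)\|_\infty$ over all $t\ge0$ and all Nekrasov matrices $A$ of order $n$ with positive diagonal, $\zeta(A)\le\zeta$ and $\mu(A)\le\mu$.

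\begin{theorem}\label{sharp}
Let $\zeta\ge1$, $\mu\ge1$ and $n\ge\max\{2,\zeta^2\}$. Put
$$\Phi=1+(\zeta-1)\sqrt\zeta\,\ln(2\min\{n,\mu\}).$$
Then
$$10^{-4}\,\Phi\le G(n,\zeta,\mu)\le C(n,\zeta,\mu)\le3\Phi .$$
\end{theorem}

No attempt is made to optimize the constant $10^{-4}$. The construction uses the familiar fact that a chain of equal exponential phases approximates a fixed delay (cf. \cite{AS}). The delays are chosen so that many paths deliver their mass at the same moment.

Let $\zeta>1$ and $0<\rho<1$. Put $\omega_1=\zeta-1$ and $\omega_r=\theta$ for $r\ge2$. We assemble matrices from the following parts; all entries not mentioned are zero.

\begin{itemize}
\item A {\em line} of length $m$ and scale $b\ge1$ consists of indices $y_1<\cdots<y_m$. Its diagonal entries are $1/b$, and the entry $(y_{r+1},y_r)$ is $-\omega_r/b$.
\item The {\em clock} of length $T$ consists of indices $x_1<\cdots<x_T$, placed after all lines. Its diagonal entries are $1$, and the entry $(x_j,x_{j+1})$ is $-\rho$.
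\item Each $x_j$ may be {\em attached} to at most one index of one line. If that index is $y_r$ and the line has scale $b$, the entry $(x_j,y_r)$ is $-\omega_r/b$.
\end{itemize}

For such a matrix $A$ we have $h_i=0$ on the lines and $h_i\le\rho$ on the clock, so $A$ is a Nekrasov $M$-matrix. Since $1+\omega_1=1+\theta\zeta=\zeta$, every $z_i$ equals $1$ or $\zeta$. Hence $\zeta(A)\le\zeta$.

The directed graph of $A$ is acyclic. An attachment of $x_j$ to $y_r$ gives one path from $x_1$ to the index $y_1$ of that line. This path contributes
$$\rho^{j-1}\omega_1\cdots\omega_r\,(1+\lambda)^{-j}(1+b\lambda)^{-r}$$
to the entry $(x_1,y_1)$ of $(\lambda E+A)^{-1}$. Its contribution to the same entry of $\exp(-tA)$ is therefore
\begin{equation}\label{path}
\rho^{j-1}(\zeta-1)\theta^{r-1}\int_0^tf_j(s)\,\frac1b\,f_r\Big(\frac{t-s}b\Big)ds .
\end{equation}
Since $\exp(-tA)\ge0$, its norm is at least the sum of (\ref{path}) over all attachments.

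\begin{lm}\label{lower}
Let $\zeta>1$, and let $m,p,n$ be integers with $1\le m\le\zeta$, $p\ge0$ and $n\ge3m4^p$. Then
$$G(n,\zeta,4^p)\ge\frac{(p+1)(\zeta-1)\sqrt m}{900}.$$
\end{lm}

{\em Proof.} We first note that, for every integer $r\ge1$,
\begin{equation}\label{flat}
f_r(x)\ge\frac1{9\sqrt r}\qquad\mbox{for }r-1\le x\le r+\sqrt r .
\end{equation}
Indeed, $f_r$ decreases on this interval. Using (\ref{stirling}) and $r\ln(1+1/\sqrt r)\ge\sqrt r-1/2$, we find
$$f_r(r+\sqrt r)=f_r(r)\,\frac{(1+1/\sqrt r)^r\exp(-\sqrt r)}{1+1/\sqrt r}\ge\frac{\exp(-3/2)}{2\sqrt r}>\frac1{9\sqrt r}.$$

Take $p+1$ lines of length $m$, with scales $b=2^p,2^{p+1},\ldots,2^{2p}$, and a clock of length $T=m4^p+1$. For each scale $b$ and each integer $u\in(mb/2,mb]$, attach $x_j$, $j=T-u$, to the index $y_r$, $r=\lceil u/b\rceil$, of the line of scale $b$. The intervals $(mb/2,mb]$ are disjoint and contained in $(0,T-1]$, and $m/2<r\le m$. So these attachments are admissible. The matrix has order $T+(p+1)m\le3m4^p$, and we bring it to order $n$ by a direct sum with an identity matrix. Then $\mu(A)=4^p$.

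Put $t=T+\sqrt T/2$ and consider one attachment. For $j\le s\le j+\sqrt j/2$ we have $u\le t-s\le u+\sqrt T/2$. Also $T\le2m4^p\le2mb^2<4rb^2$, so $\sqrt T/2<b\sqrt r$. Hence
$$r-1<\frac{t-s}b<r+\sqrt r .$$
Applying (\ref{flat}) to both factors, we see that the integral in (\ref{path}) is at least
$$\frac{\sqrt j}2\cdot\frac1{9\sqrt j}\cdot\frac1{9b\sqrt r}\ge\frac1{162\,b\sqrt m}.$$
Since $r\le\zeta$, we have $\theta^{r-1}\ge(1-1/\zeta)^{\zeta-1}\ge\exp(-1)$. The line of scale $b$ receives at least $mb/2$ attachments. As $\rho\to1$, each of the $p+1$ lines therefore contributes at least $(\zeta-1)\sqrt m/(324\exp(1))$, and $324\exp(1)<900$. $\Box$

{\em Proof of Theorem \ref{sharp}.} Theorem \ref{main} gives $G\le C$. To see that $C\le3\Phi$, note that $\kappa\le0.4\,(\zeta-1)\sqrt\zeta$. If $n\le\mu$, use (\ref{first}) and $3+0.4\ln(n+1)\le3\ln(2n)$. If $\mu<n$, use (\ref{second}) and $1.8+0.4\ln\mu\le3\ln(2\mu)$.

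Taking $t=0$ shows that $G\ge1$. This proves the lower bound if $\zeta=1$ or $n\le8$, because then $\Phi<10$. Otherwise put $m=\lfloor\zeta\rfloor$, so that $\zeta/2\le m\le\sqrt n$. Let $p\ge0$ be the largest integer with $4^p\le\min\{\mu,\sqrt n/3\}$. Then $3m4^p\le n$. With $\nu=\min\{n,\mu\}$ we have $4^{p+1}>\sqrt\nu/3$. Hence $2\nu<288^{p+1}$ and $\ln(2\nu)<6(p+1)$. Lemma \ref{lower} gives
$$G\ge\frac{(\zeta-1)\sqrt\zeta\,\ln(2\nu)}{5400\sqrt2}\ge\frac{\Phi-1}{8000}.$$
Together with $G\ge1$, this yields $\Phi\le8001\,G$. $\Box$

For $3\le n<\zeta^2$, Lemma \ref{lower} still applies with $p=0$ and $m=\min\{\lfloor\zeta\rfloor,\lfloor n/3\rfloor\}$. It shows that $G$ is at least an absolute constant times $(\zeta-1)\sqrt{\min\{\zeta,n\}}$. In this range Theorem \ref{main} is thus sharp up to a factor $O(\ln(2\min\{n,\mu\}))$. We do not determine the order of $G$ throughout this range.

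\section{Matrices with unit diagonal}

If $D=E$, then $J=E-A$ is the Jacobi matrix of $A$. The matrices $J^k$, $\exp(-tA)$ and $(E+\tau A)^{-1}$ are all averages of powers of $J$ with unimodal weights. For every such average, the worst case can be found exactly.

\begin{theorem}\label{exact}
Let $\zeta>1$ and $\theta=1-1/\zeta$. Let $w_0,w_1,\ldots\ge0$ have sum $1$ and satisfy $w_0\le\cdots\le w_k\ge w_{k+1}\ge\cdots$ for some $k\ge0$. The supremum of $\|\sum_{l\ge0}w_lJ^l\|_\infty$ over the Nekrasov matrices $A$ of all orders with unit diagonal and $\zeta(A)\le\zeta$ equals
\begin{equation}\label{W}
1+(\zeta-1)\Big[\sum_{l<k}(1-\theta^l)w_l+\zeta(1-\theta^k)w_k+\sum_{l>k}w_l\Big].
\end{equation}
\end{theorem}

{\em Proof.} Since $|J^l|\le|J|^l$, we may assume that $L,U\ge0$. Then $K=L$. Put $P_0=E$ and $P_j=J^{j-1}U$ for $j\ge1$. By (\ref{v}), $Ue\le v\le e$ and $Jv\le Lv+Ue=v$. Hence $P_je\le e$ for all $j$.

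Summing the identities $J^jL^{l-j}-J^{j-1}L^{l-j+1}=P_jL^{l-j}$ over $1\le j\le l$ gives $J^l=\sum_{j=0}^lP_jL^{l-j}$. Therefore
\begin{equation}\label{expand}
\sum_{l\ge0}w_lJ^le=\sum_{j\ge0}P_j\Big(w_je+\sum_{m\ge1}w_{j+m}L^me\Big).
\end{equation}
Put $s_j=\max\{k-j,1\}$. By unimodality, $\max_{1\le l\le m}w_{j+l}=w_{j+\min\{m,s_j\}}$. Lemma \ref{tail} now bounds the norm of (\ref{expand}) by
\begin{equation}\label{Vsum}
\sum_{j\ge0}\big(w_j+(\zeta-1)V_j\big),\qquad V_j=\sum_{m=1}^{s_j-1}q_mw_{j+m}+\theta^{s_j-1}w_{j+s_j}.
\end{equation}
In $\sum_jV_j$, the coefficient of $w_l$ is $q_1+\cdots+q_l=1-\theta^l$ for $l<k$. It is $\sum_{j<k}\theta^{k-j-1}=\zeta(1-\theta^k)$ for $l=k$, and it is $1$ for $l>k$. So (\ref{Vsum}) equals (\ref{W}).

For the converse, take one line of scale $1$ and length $s_0$, and a clock of length $T$. Attach $x_{j+1}$ to $y_{s_j}$ for $0\le j<T$. For these $j$, the only nonzero entry in row $x_1$ of $P_j$ is $\rho^j$, in column $x_{j+1}$. Moreover,
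$$(L^me)_{x_{j+1}}=\left\{\begin{array}{ll}\theta^m=(\zeta-1)q_m,&1\le m<s_j,\\(\zeta-1)\theta^{s_j-1},&m=s_j,\\0,&m>s_j.\end{array}\right.$$
The component $x_1$ of (\ref{expand}) is thus at least $\sum_{j<T}\rho^j(w_j+(\zeta-1)V_j)$. Let $\rho\to1$ and then $T\to\infty$. $\Box$

\begin{corollary}\label{three}
Let $\zeta>1$. Taking suprema over the Nekrasov matrices of all orders with unit diagonal and $\zeta(A)\le\zeta$, we have
\begin{eqnarray*}
\sup_A\,\sup_{\tau>0}\|(E+\tau A)^{-1}\|_\infty&=&\zeta,\\
\sup_A\,\sup_{t\ge0}\|\exp(-tA)\|_\infty&=&(c_*+o(1))\,\zeta^{3/2}\qquad(\zeta\to\infty),\\
\sup_A\,\sup_{k\ge0}\|J^k\|_\infty&=&\zeta^2-\zeta+1,
\end{eqnarray*}
where
$$c_*=\max_{a>0}\frac{1-\exp(-a)}{\sqrt{2\pi a}}=0.2545\ldots$$
\end{corollary}

{\em Proof.} For the first equality take $w_l=\tau^l/(1+\tau)^{l+1}$ and $k=0$. Then (\ref{W}) equals $1+(\zeta-1)\tau/(1+\tau)$. For the third take $w_k=1$. Then (\ref{W}) equals $1+\zeta(\zeta-1)(1-\theta^k)$.

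For the second take $w_l=t^l\exp(-t)/l!$ and $k=\lfloor t\rfloor$. Then (\ref{W}) differs from $\zeta(\zeta-1)(1-\theta^k)w_k$ by at most $\zeta$. The latter term vanishes for $k=0$. For $k\ge1$ and $k\le t<k+1$, the weight $w_k$ is largest at $t=k$. There it is at most $1/\sqrt{2\pi k}$, and it is asymptotic to this value as $k\to\infty$. With $\gamma=-\ln\theta$,
$$\frac{1-\theta^k}{\sqrt{2\pi k}}=\sqrt\gamma\;\frac{1-\exp(-k\gamma)}{\sqrt{2\pi k\gamma}}\le c_*\sqrt\gamma .$$
As $\zeta\to\infty$ we have $\gamma\sim1/\zeta$. We can then choose $k\to\infty$ so that $k\gamma$ tends to the maximizing value of $a$, and the inequality becomes an asymptotic equality. $\Box$

If $A$ is any Nekrasov matrix, then $D^{-1}A$ is a Nekrasov matrix with unit diagonal and the same Jacobi matrix. So the Jacobi iteration for $A$ never amplifies the initial error in the infinity norm by more than $\zeta^2-\zeta+1$, where $\zeta=\zeta(D^{-1}A)$.

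\section{Numerical examples}

We compare (\ref{first}) and (\ref{second}) with the Kreiss bound (\ref{kreiss}) on four matrices.

For an integer $m\ge2$, let $A_m$ consist of one line of length $m$ and scale $1$ and a clock of length $m$, with $\zeta=m$ and with $x_j$ attached to $y_{m+1-j}$. This matrix has order $2m$ and unit diagonal. By (\ref{path}), as $\rho\to1$ the entry $(x_1,y_1)$ of $\exp(-mA_m)$ tends to
$$m(m-1)\Big(1-\Big(1-\frac1m\Big)^m\Big)\frac{m^m\exp(-m)}{m!}.$$
For $\rho$ close enough to $1$, this gives the lower bounds for $\sup_t\|\exp(-tA_m)\|_\infty$ in the table. The last matrix is (\ref{bidiag}) with $n=100$, for which $\mu=4^{99}$ and we take $\zeta=2$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
Matrix&$n$&$\zeta$&lower bound&Kreiss (\ref{kreiss})&(\ref{first})&(\ref{second})\\\hline
$A_{25}$&50&25&30.5&3398&262&121\\\hline
$A_{100}$&200&100&250.1&54366&2393&890\\\hline
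$A_{10000}$&20000&10000&$2.52\cdot10^5$&$5.44\cdot10^8$&$3.99\cdot10^6$&$8.08\cdot10^5$\\\hline
(\ref{bidiag})&100&2&1&544&6.61&80.6\\\hline
\end{tabular}
\end{center}

In the first three rows the true maximum exceeds $\zeta$, and (\ref{second}) is within a factor $4$ of it. In the last row the diagonal is widely spread and (\ref{first}) is the better estimate, while diagonal scaling gives at least $2^{99}$. Both estimates are worst-case bounds, and for a particular matrix a good scaling may give a smaller value.

\end{document}
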